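# The Compact Genetic Algorithm Pays Only Quadratically for Noise: An SDE Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compact genetic algorithm (cGA) is a standard example of a search heuristic that tolerates noise without resampling. On $n$-bit OneMax with Gaussian noise of variance $\sigma^2$, the best runtime bound we know of is $\tilde O(\sigma^4n)$, and it has no matching lower bound. We determine the runtime, including its leading constant, by treating the cGA as a noisy sign method. Success has a sharp threshold at a population size $K^\star=\Theta((\sqrt n+\sigma)\ln n)$. Above it, the cGA takes $(1+o(1))\frac{\sqrt\pi}{2}K(\frac\pi2\sqrt n+\sigma\ln n)$ iterations. The best-tuned runtime is therefore $\tilde\Theta(n+\sigma^2)$, and noise with $\sigma=o(\sqrt n/\ln n)$ is free to first order. The customary frequency margins change the answer: for $\sigma\ge\ln^2n$, they raise the best-tuned runtime to $\tilde\Theta(n\sigma(\sqrt n+\sigma))$.

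## 1 Introduction

Many objectives can only be measured with error, because they come from a simulation, an experiment or a privacy mechanism. One remedy is to evaluate each candidate many times. Estimation-of-distribution algorithms instead make small updates to a probabilistic model and let the errors average out. The simplest is the cGA of Harik, Lobo and Goldberg (1999). It compares two random strings and moves its model by a step $1/K$ towards the apparent winner.

Friedrich, Kötzing, Krejca and Sutton (2017) proved that this works under Gaussian noise. If $K=\omega(\sigma^2\sqrt n\log n)$, the cGA optimizes noisy OneMax in $O(K\sigma^2\sqrt n\log(Kn))$ iterations with high probability. Their theorem leaves open *how large $K$ must be and how much time noise really costs*. Heuristic models and experiments both suggest much smaller values.

We answer both questions with an idea from private optimization. Compagnoni, Stanghellini, Islamov, Lucchi and Koloskova (2026) study DP-SignSGD through stochastic differential equations (SDEs). They observe that a sign turns Gaussian noise into an error-function drift. Its slope is proportional to the inverse of the *combined* standard deviation of privacy noise and batch noise, while the diffusion stays bounded. Convergence time and stationary error therefore grow only linearly in the noise level.

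The cGA is also a sign method. Evaluation noise plays the part of privacy noise, and the randomness of the other bits plays the part of batch noise. As in that paper, we consider two protocols. **Protocol A** takes $K$ as given, and **Protocol B** tunes $K$ for each $\sigma$.

**Contributions.**

1. **Protocol A:** We prove a sharp threshold $K^\star$ between success and failure. The classical gambler's-ruin prediction is asymptotically exact if and only if $\sigma^2/n\to\infty$.
2. **Protocol A:** We determine the runtime above the threshold up to a factor $1+o(1)$.
3. **Protocol A:** With margins and $\sigma\ge\ln^2n$, we show that every $K\le n\sigma/\ln^3n$ needs superpolynomial time.
4. **Protocol B:** We find the best-tuned runtime, asymptotically without margins and up to logarithms with them.

At $\sigma=\sqrt n$, for example, the earlier bound $\tilde O(n^3)$ becomes $\Theta(n\ln^2n)$. To our knowledge, the leading constants had not been proved even for $\sigma=0$.

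## 2 Related Work

**Runtime of the cGA.** Without noise, Droste (2006) obtained the order $K\sqrt n$ for large $K$. With margins, Sudholt and Witt (2019) proved an $O(K\sqrt n)$ bound for $K\ge C\sqrt n\log n$ and a lower bound of $\Omega(K\sqrt n+n\log n)$. Their analysis already uses that a bit's bias is at least of the order of the inverse sampling deviation.

**Noisy optimization.** The closest rigorous result is that of Friedrich et al. (2017). Experiments of Zheng and Doerr (2023) indicate that its population sizes are far too large. Near-linear bounds at $\sigma\asymp\sqrt n$ are known for other algorithms, namely a paired-crossover algorithm (Prügel-Bennett, Rowe and Shapiro, 2015) and a voting algorithm (Rowe and Aishwaryaprajna, 2019).

**Heuristic models.** Normal approximations of selection are classical. Applied to the cGA, the gambler's-ruin model of Harik, Cantú-Paz, Goldberg and Miller (1999) freezes the sampling variance at its initial value and predicts the threshold $\sqrt{\pi(\sigma^2+n/4)}\ln n$. Mean-field convergence times were derived by Thierens and Goldberg (1994), and with noise by Miller and Goldberg (1996). Our runtime theorem is a rigorous counterpart of these calculations.

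**Tools.** We use Fisher's angular coordinate, an action of Freidlin–Wentzell type, and the second-moment method for likelihood ratios. Deriving negative dependence from the theorem of Efron (1965) follows Joag-Dev and Proschan (1983).

## 3 Preliminaries

**General setup and noise assumptions.** The objective is $|x|=\sum_ix_i$ on $\{0,1\}^n$. Each evaluation adds independent $\mathcal N(0,\sigma^2)$ noise. Throughout, $\sigma=\sigma(n)\ge0$ and $K=K(n)$ are bounded by a polynomial in $n$.

**Definition 3.1.** Let $K$ be even and $p_0=(\frac12,\dots,\frac12)$. In iteration $t$, the cGA draws $x,y$ independently from $\prod_i\mathrm{Bernoulli}(p_{t,i})$ and sets
$$p_{t+1}=p_t+\Delta_t/K,\qquad \Delta_t=\operatorname{sign}(|x|-|y|+\xi)\,(x-y),\qquad \xi\sim\mathcal N(0,2\sigma^2).$$
Ties are broken by a fair coin. The runtime $T$ is the number of iterations until the all-ones string is sampled.

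The *cGA with margins* also projects each frequency onto $[1/n,1-1/n]$. For this variant we replace evenness by the usual assumption that $K(\frac12-\frac1n)$ is a positive integer.

Write
$$q=1-p,\qquad R_t=\sum_iq_{t,i},\qquad V_t=\sum_ip_{t,i}q_{t,i}.$$
Conditionally on the past, and dropping the index $t$,
$$\Pr(\Delta_i=\pm1)=p_iq_i(1\pm b_i),\qquad b_i=\mathbb E\operatorname{sign}\Big(1+\xi+\sum_{j\ne i}(x_j-y_j)\Big).\tag{1}$$
We call $b_i$ the *bias*. We also set
$$b_\circ=\frac1{\sqrt{\pi(\sigma^2+n/4)}},\qquad N=Kb_\circ,\qquad \rho_n=\frac{n}{n+4\sigma^2}.$$

**SDE approximation.** This paragraph is motivation only. All proofs concern the discrete algorithm.

Linearizing the error function gives $b_i\approx(\pi(\sigma^2+V))^{-1/2}$. In the clock $d\theta=2b\,dt/K$, a typical frequency follows the logistic curve $m(\theta)=1/(1+e^{-\theta})$. The sampling variance shrinks along this curve, so the bias grows to $b_\circ\beta_{\rho_n}(\theta)$, where
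$$\beta_\rho(\theta)=\big(1-\rho\tanh^2(\theta/2)\big)^{-1/2}.$$
In the coordinate $\phi=2\arcsin\sqrt p$, a single frequency approximately solves
$$d\phi=\tfrac12\sin\phi\,d\theta+(N\beta_{\rho_n})^{-1/2}dW_\theta.$$
The algorithm fails if some frequency reaches $0$. The next definition gives the exponential cost of that event.

**Definition 3.2.** A *path* is an absolutely continuous $\psi:[0,\Theta]\to[0,\pi]$ with $\psi(0)=\pi/2$ and $\Theta<\infty$. Its *control* is $u=\frac12\sin\psi-\psi'$, and its *cost* is $\frac12\int_0^\Theta\beta_\rho u^2\,d\theta$. Let $I(\rho)$ be the infimum of the cost over paths ending at $0$.

## 4 Theoretical Results

**Notation.** "Whp" means with probability $1-o(1)$ as $n\to\infty$. The letters $c,C$ denote positive constants independent of $n$. Margins are absent unless stated. All proofs are in Appendices A and B.

### 4.1 Protocol A: Fixed Population Size

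#### 4.1.1 The threshold is linear in the combined noise

**Theorem 4.1.** Fix $\varepsilon\in(0,1)$ and let
$$K^\star=\frac{\sqrt{\pi(\sigma^2+n/4)}\,\ln n}{I(\rho_n)}.$$

- If $K\ge(1+\varepsilon)K^\star$, then $T<\infty$ whp.
- If $K\le(1-\varepsilon)K^\star$, then $T=\infty$ whp.

The function $I$ is continuous on $[0,1]$ and $I(0)=1$. For $\rho>0$,
$$1<I(\rho)\le\frac{\arcsin\sqrt\rho}{\sqrt\rho}\le\frac\pi2.$$

**Takeaway.** The two variances add, so evaluation noise affects the required population only when it rivals the sampling noise. The factor $I$ measures the protection that a lagging bit gains as the others converge.

#### 4.1.2 The runtime is linear in the noise level

**Theorem 4.2.** Fix $\varepsilon>0$. If $K\ge(1+\varepsilon)K^\star$, then whp
$$T=(1+o(1))\,\frac{\sqrt\pi}{2}\,K\Big(\underbrace{\tfrac\pi2\sqrt n}_{\text{sampling noise}}+\underbrace{\sigma\ln n}_{\text{evaluation noise}}\Big).$$
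The lower bound holds whenever $N\to\infty$.

**Takeaway.** Sampling noise fades as the model converges. Evaluation noise persists through all $\ln n$ units of clock time.

#### 4.1.3 When margins hurt

**Theorem 4.3.** For the cGA with margins, let $\sigma\ge\ln^2n$ and $K\le n\sigma/\ln^3n$. Then $T\ge e^{c\ln^2n}$ whp.

**Takeaway.** Margins prevent absorption at $0$, but they also sustain a stationary error. This error grows with $\sigma$, as it does for DP-SignSGD, and keeps the optimum from being sampled.

### 4.2 Protocol B: Best-Tuned Population Size

**Corollary 4.4 (No margins).** Fix $\varepsilon\in(0,1)$ and let
$$T^\star=\frac{\sqrt\pi}2K^\star\Big(\frac\pi2\sqrt n+\sigma\ln n\Big).$$
Every choice of $K$ has $T\ge(1-\varepsilon)T^\star$ whp, and some choice has $T\le(1+\varepsilon)T^\star$ whp. In particular,
$$T^\star\sim\frac{\pi^2}{8I(1)}\,n\ln n\quad\text{if }\sigma=o\Big(\frac{\sqrt n}{\ln n}\Big),\qquad T^\star\sim\frac\pi2\,\sigma^2\ln^2n\quad\text{if }\frac{\sigma}{\sqrt n}\to\infty.$$

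**Theorem 4.5 (Margins).** For the cGA with margins and $\sigma\ge\ln^2n$, every choice of $K$ has
$$T\ge c\,n\sigma(\sqrt n+\sigma)/\ln^3n\quad\text{whp}.$$
Some $K=\Theta(n\sigma)$ has $T\le n\sigma(\sqrt n+\sigma)\ln^2n$ whp.

**Practical implication.** For $\sigma\ge\sqrt n$, margins cost a factor $\tilde\Theta(n)$ even after retuning.

## 5 Conclusion

Viewing the cGA as a noisy sign method determines both its critical population size and its runtime on noisy OneMax. Under heavy noise, one factor of $\sigma$ comes from the smaller step needed to avoid wrong fixation. A second comes from the weaker drift.

**Practitioner guidance.** Without margins, taking $K$ a fixed factor above $\sqrt{\pi(\sigma^2+n/4)}\ln n$ is asymptotically safe. This value overestimates the threshold by a factor of at most $\pi/2$. Under heavy noise, the standard margins should be avoided if the optimum must actually be sampled.

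# Appendix

## A Technical Results

The first two lemmas hold at every frequency vector, with or without margins.

**Lemma A.1 (Bias).** For an absolute constant $C$,
$$\big|1/b_i-\sqrt{\pi(\sigma^2+V)}\big|\le C.$$
If $\sigma>0$, then also $b_i\le\bar b:=1/(\sqrt\pi\sigma)$.

*Proof.* Assume $\sigma>0$. The case $\sigma=0$ follows by taking a limit. Let
$$W=\xi+\sum_{j\ne i}(x_j-y_j),\qquad V'=V-p_iq_i,\qquad \nu=\sigma^2+V'.$$
Since $V-V'\le1/4$, it suffices to compare $1/b_i$ with $\sqrt{\pi\nu}$.

By symmetry, $b_i=\Pr(|W|<1)$. The density of $W$ is at most $(4\pi\sigma^2)^{-1/2}$, so $b_i\le\bar b$. The characteristic function of $W$ is $e^{-\sigma^2z^2}\chi(z)$, where
$$\chi(z)=\prod_{j\ne i}\big(1-4p_jq_j\sin^2(z/2)\big).$$
This characteristic function is nonnegative and at least $1-\nu z^2$. Therefore
$$b_i\ge\mathbb E(1-|W|)_+=\frac1{2\pi}\int\frac{\sin^2(z/2)}{(z/2)^2}e^{-\sigma^2z^2}\chi(z)\,dz\ge\frac c{\sqrt{1+\nu}}.$$
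This proves the claim for bounded $\nu$.

For large $\nu$, put $F(r)=e^{-\sigma^2r^2}/r$. Fourier inversion and the periodicity of $\chi$ give
$$b_i=\frac1\pi\int_{-\pi}^{\pi}\chi(z)\sin z\Big[F(z)+\sum_{k\ge1}\big(F(2\pi k+z)-F(2\pi k-z)\big)\Big]dz.$$
Since $|F'(r)|\le Cr^{-2}e^{-\sigma^2r^2/2}$, the series is $O(|z|e^{-\sigma^2z^2/2})$. Also $\chi(z)\le e^{-4V'z^2/\pi^2}$ on $[-\pi,\pi]$. The series thus contributes $O(\nu^{-3/2})$.

On $|z|\le1$ we have $\ln\chi(z)=-V'z^2+O(V'z^4)$. Hence
$$|\chi(z)F(z)\sin z-e^{-\nu z^2}|\le C(z^2+\nu z^4)e^{-c\nu z^2}.$$
The range $1<|z|\le\pi$ contributes $O(e^{-c\nu})$. Integrating gives $b_i=(\pi\nu)^{-1/2}+O(\nu^{-3/2})$. ∎

**Lemma A.2 (Negative dependence).** If the functions $f_i\ge0$ are all nondecreasing or all nonincreasing, then
$$\mathbb E\prod_if_i(\Delta_i)\le\prod_i\mathbb Ef_i(\Delta_i).$$

*Proof.* Again assume $\sigma>0$. We use Efron's theorem: for independent integer variables with log-concave mass functions, the conditional expectation of a coordinatewise nondecreasing function given their sum is nondecreasing in that sum.

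The variables $\delta_j=x_j-y_j$ are independent and symmetric, with log-concave masses $(p_jq_j,1-2p_jq_j,p_jq_j)$. By symmetry,
$$\Pr(\Delta=d)=2\Pr(\delta=d)\,w\Big(\sum_jd_j\Big),\qquad w(s)=\Pr(s+\xi>0).$$
The function $w$ is log-concave, so $w(k+1+s)/w(k+s)$ is nonincreasing in $s$. Given $\Delta_1=k$, the sum $S=\sum_{j\ge2}\Delta_j$ is therefore stochastically nonincreasing in $k$.

Given also $S$, the vector $(\Delta_j)_{j\ge2}$ has the law of $(\delta_j)_{j\ge2}$ conditioned on its sum. By Efron's theorem, $\mathbb E[\prod_{j\ge2}f_j(\Delta_j)\mid\Delta_1=k]$ is monotone in $k$, in the direction opposite to $f_1$. Its covariance with $f_1(\Delta_1)$ is thus nonpositive. Repeat for the other indices. ∎

**Lemma A.3 (The cost).** For $0<\eta\le0.1$, let $I_\eta(\rho)$ be the infimal cost of paths ending at $\eta$. Uniformly in $\rho$:

(a) $0\le I-I_\eta\le C/\ln(1/\eta)$.

(b) There is $\Theta_\eta$ such that staying in $[\eta,\pi-\eta]$ on $[0,\Theta_\eta]$ costs at least $2$.

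Moreover, $I$ has the properties stated in Theorem 4.1.

*Proof.* Write $\beta=\beta_\rho$. We have $\beta\ge1$ and $0\le(\ln\beta)'\le\frac12$. By the AM–GM inequality,
$$\text{cost}\ge\int\beta\sin\psi\,(\psi')_-\,d\theta.\tag{2}$$
Hence $I\ge\int_0^{\pi/2}\sin\psi\,d\psi=1$.

The path $\psi'=-\frac12\sin\psi$ has control $\operatorname{sech}(\theta/2)$. Substituting $s=\tanh(\theta/2)$ gives
$$I_\eta\le\int_0^1\frac{ds}{\sqrt{1-\rho s^2}}=\frac{\arcsin\sqrt\rho}{\sqrt\rho}\le\frac\pi2,\tag{3}$$
where the ratio is $1$ at $\rho=0$.

(a) Clearly $I_\eta\le I$. Take a path to $\eta$ of cost at most $2$. Let $\kappa$ be the minimum of $\beta\psi^2$ over the times with $\psi\le\pi/2$. Then (2) gives $2\ge(2\kappa/\pi)\ln(\pi/(2\eta))$. Cut the path at the minimizing time and descend linearly to $0$ in unit time. This adds cost at most $2\kappa$.

(b) Such a path has $\int_0^\Theta u\ge\frac12\Theta\sin\eta-\pi$. By Cauchy–Schwarz, its cost tends to infinity with $\Theta$.

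The upper bound on $I$ and the value $I(0)=1$ follow from (a) and (3).

For continuity, take a path of cost at most $1.7$, stopped on first reaching $\eta$. By (2) it cannot have visited $\pi-\eta$, so by (b) it lasts at most $\Theta_\eta$. Since $\beta_\rho(\theta)$ is uniformly continuous on $[0,1]\times[0,\Theta_\eta]$, the function $I_\eta$ is continuous. By (a), so is $I$.

Finally, a path of cost at most $2$ has $\int_0^{1/16}|u|\le\frac12$, and hence $\psi\ge1$ on $[0,1/16]$. By (2),
$$I\ge1+(\beta(1/16)-1)(1-\cos1),$$
which exceeds $1$ when $\rho>0$. ∎

## B Theoretical Framework

We let the algorithm continue after time $T$, and write $\mathbb E_t$ for expectation given the history up to $p_t$. All claims concern limits of probabilities, so we may pass to subsequences. Assume $\rho_n\to\rho$, and write $\beta=\beta_\rho$ and $I=I(\rho)=\lim I(\rho_n)$.

Define the clock by
$$\underline b_t=\min_ib_{t,i},\qquad h_t=\frac{2\underline b_t}K,\qquad\theta_t=\sum_{s<t}h_s,\qquad t_\Theta=\min\{t:\theta_t\ge\Theta\}.$$
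Lemma A.1 gives $\underline b_t\ge(1-o(1))b_\circ$ in every state. For fixed $\Theta$, it follows that $t_\Theta=O(K^2/N)$ deterministically. We use two further facts.

**(F1)** A sample is optimal with probability at most $e^{-R_t}$. Over any polynomial horizon, whp no iteration with $R_t\ge cn$ samples the optimum. Note that $R_t\ge V_t$.

**(F2)** By (1), $\mathbb Ee^{-2b\Delta_i}\le1$ whenever $0\le\tanh b\le b_i$. Take $b=0.99b_\circ$. Without margins, $e^{-1.98Np_{t,i}}$ is then a supermartingale. After any stopping time, $p_i$ ever falls by $d$ with probability at most $e^{-1.98Nd}$.

### B.1 The cGA without margins

**Lemma B.1 (Typical frequencies).** Suppose $N\to\infty$ and fix $\Theta$. There is $\epsilon_n\to0$ such that
$$\zeta=\min\{t:|V_t/n-m(\theta_t)(1-m(\theta_t))|>\epsilon_n\}$$
exceeds $t_\Theta$ whp. Uniformly in $i$ and $t<\zeta\wedge t_\Theta$,
$$b_{t,i}=(1+o(1))\,b_\circ\beta(\theta_t).\tag{4}$$

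*Proof.* Stop at $t_\Theta$, or earlier if $V_t<\sqrt n$. Before stopping, Lemma A.1 gives $b_{t,i}/\underline b_t=1+O(n^{-1/4})$. The drift of $p_{t,i}$ is therefore $(1+o(1))p_{t,i}q_{t,i}h_t$, and its martingale part has total variance $O(1/N)$. Also $h_t\le2/K\to0$.

Since $m'=m(1-m)$, the inequalities of Doob and Gronwall give $\mathbb E\sup_t|p_{t,i}-m(\theta_t)|\to0$. This is uniform in $i$, and the supremum includes the stopping time.

Averaging over $i$ shows that $V_t/n$ follows $m(1-m)$ uniformly, in probability. As $m(1-m)$ is bounded below on $[0,\Theta+1]$, early stopping has probability $o(1)$. Equation (4) follows from Lemma A.1. ∎

**Lemma B.2 (Above the threshold).** If $K\ge(1+\varepsilon)K^\star$, there is $c_0>0$ such that whp $p_{t,i}\ge c_0$ for all $t$ and $i$.

*Proof.* Choose $\alpha<I$ with $\alpha N\ge(1+\varepsilon/2)\ln n$ for large $n$. By Lemma A.3, choose $\eta\le1/30$ with $I_{3\eta}>\alpha$, and put $\Theta=\Theta_\eta$.

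Fix $i$ and let $\phi_t=2\arcsin\sqrt{p_{t,i}}$. Let $\tau$ be the minimum of $\zeta$, $t_\Theta$ and the exit time of $\phi$ from $[2\eta,\pi-2\eta]$. We claim that
$$\Pr(\zeta>t_\Theta,\ \phi_\tau\le\pi-2\eta)\le e^{-(\alpha-o(1))N}.\tag{5}$$

*Step 1: Decomposition.* Taylor's formula, (1) and (4) give, for $t\le\tau$,
$$\phi_t=\frac\pi2+\sum_{s<t}\tfrac12\sin\phi_s\,h_s+M_t+o(1).\tag{6}$$
The error bound is deterministic, since the Taylor remainders total $O(t_\Theta/K^2)=O(1/N)$. The martingale $M$ has increments $(\Delta_i-\mathbb E_t\Delta_i)/(K\sqrt{p_iq_i})$. These are $O(1/K)$, with conditional variance at most
$$\frac2{K^2}=(1+o(1))\frac{h_t}{N\beta(\theta_t)}.$$
Since $N/K\to0$, every fixed $\lambda$ satisfies
$$\mathbb E_te^{N\lambda(M_{t+1}-M_t)}\le\exp\Big((1+o(1))\frac{N\lambda^2h_t}{2\beta(\theta_t)}\Big).\tag{7}$$

*Step 2: Deviations of $M$.* Fix $\gamma>0$ with $3\gamma e^{\Theta+1}\le\eta/2$. Split $[0,\Theta)$ into $k$ equal blocks. Let $v_j\le\Theta/k$ be the integral of $1/\beta$ over block $j$. Let $Z_j$ be the sum of the increments of $M$ with $t<\tau$ and $\theta_t$ in that block. By (7), for fixed $\lambda\in\mathbb R^k$,
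$$\mathbb E\exp\Big(N\sum_j\lambda_jZ_j\Big)\le\exp\Big(\frac N2\sum_j\lambda_j^2v_j+o(N)\Big).$$
Apply Chernoff's bound to $(Z_j/\sqrt{v_j})_j$ along an arbitrarily fine finite net of directions. This yields
$$\Pr\Big(\sum_j\frac{Z_j^2}{2v_j}\ge\alpha\Big)\le e^{-(\alpha-o(1))N}.$$
By (7) and the maximal inequality, the probability that some partial sum within a block exceeds $\gamma$ in absolute value is at most $2k\exp(-N(\gamma^2k/(2\Theta)-o(1)))$. Fix $k$ so that this is eventually at most $e^{-2N}$.

*Step 3: A cheap path.* Outside these two events, set $u=-Z_j/(v_j\beta)$ on block $j$, and $u=0$ after $\Theta$. This control is bounded and has cost below $\alpha$. It also satisfies $|M_t+\int_0^{\theta_t}u|\le2\gamma$ for $t\le\tau$.

Let $\psi$ solve $\psi'=\frac12\sin\psi-u$ from $\pi/2$. By (6) and Gronwall's inequality, $|\psi(\theta_t)-\phi_t|\le\eta/2$ for $t\le\tau$. So $\psi$ stays in $[\eta,\pi-\eta]$ until $\theta_\tau$. On the event in (5), it either reaches $3\eta$ or stays in that interval until $\Theta$. Both alternatives cost more than $\alpha$, a contradiction. This proves (5).

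After an exit through the top, (F2) bounds the probability that $\phi$ ever falls below $2\eta$ by $e^{-1.9N}$. Since $\alpha<\pi/2<1.9$, a union bound over $i$ and Lemma B.1 give the claim with $c_0=\sin^2\eta$. ∎

**Proof of Theorem 4.2.** By the definition of the clock and Lemma A.1,
$$t=\frac{\sqrt\pi K}2\sum_{s<t}\Big(\sqrt{\sigma^2+V_s}+O(1)\Big)h_s.\tag{8}$$
We also use $\int_0^\infty\sqrt{m(1-m)}\,d\theta=\pi/2$. Fix $\gamma\in(0,1/4)$ and $\Theta>0$.

*Upper bound.* Let $\Phi_t=\sum_iq_{t,i}/p_{t,i}$. While all frequencies are at least $c_0$, Taylor's formula bounds the expected change of the $i$-th term by
$$-\frac{q_i}{p_i}\cdot\frac{2b_i}K+O\Big(\frac{q_i}{K^2}\Big)\le-(1-\gamma)h_t\frac{q_i}{p_i}.$$
Here we used $Kb_i\ge(1-o(1))N\to\infty$.

Thus $e^{(1-\gamma)\theta_t}\Phi_t$, stopped when a frequency falls below $c_0$, is a supermartingale. By the maximal inequality and Lemma B.2, with probability at least $1-\gamma-o(1)$,
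$$V_t\le R_t\le\Phi_t\le\frac n\gamma e^{-(1-\gamma)\theta_t}\quad\text{for all }t.\tag{9}$$
At $t'=t_{(1+2\gamma)\ln n}$, this gives $R_{t'}=o(1)$. The next sample is then optimal with probability $1-o(1)$.

In (8), use $\sqrt{\sigma^2+V}\le\sigma+\sqrt V$. Bound $V$ by Lemma B.1 before $t_\Theta$ and by (9) afterwards. Then
$$t'\le\frac{\sqrt\pi K}2\Big[(1+2\gamma+o(1))\sigma\ln n+\sqrt n\Big(\frac\pi2+C\gamma^{-1/2}e^{-\Theta/4}+o(1)\Big)\Big].$$
Let $\Theta\to\infty$ and then $\gamma\to0$.

*Lower bound.* Assume only $N\to\infty$. By Lemma B.1, (F1) and (8), whp $R_{t_\Theta}\ge cn$ and
$$T\ge t_\Theta\ge\frac{\sqrt\pi K}2\sqrt n\Big(\int_0^\Theta\sqrt{m(1-m)}\,d\theta-o(1)\Big).$$
This suffices when $\sigma<1$, so suppose $\sigma\ge1$.

We have $\mathbb E_tq_{t+1,i}\ge(1-2\bar b/K)q_{t,i}$. For $\lambda\in[0,1]$, Lemma A.2 therefore gives
$$\mathbb E_t\prod_i(1-\lambda q_{t+1,i})\le\prod_i\big(1-\lambda(1-2\bar b/K)q_{t,i}\big).$$
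Iterating,
$$\mathbb E_{t_\Theta}\prod_ip_{t_\Theta+s,i}\le\exp\big(-R_{t_\Theta}(1-2\bar b/K)^s\big).$$
If $R_{t_\Theta}\ge cn$ and $s\le(1-\gamma)\frac{\sqrt\pi}2K\sigma\ln n$, the right side is at most $\exp(-cn^{\gamma/2})$. Whp none of these further iterations samples the optimum. Add the two durations, and let $\Theta\to\infty$ and $\gamma\to0$. ∎

**Proof of Theorem 4.1.** Success follows from Theorem 4.2. For failure, let $K\le(1-\varepsilon)K^\star$. We show that whp some frequency reaches $0$ within polynomial time, while $R_t\ge cn$ still holds. By (F1), this implies $T=\infty$.

*A change of measure.* Let $\tau$ be a bounded stopping time before which all biases are below $1$. For adapted $a_{t,i}\in(-1,b_{t,i}]$, put
$$L_i=\prod_{t<\tau}\frac{1+a_{t,i}\Delta_{t,i}}{1+b_{t,i}\Delta_{t,i}}.$$
Each factor has conditional mean $1$. Under the measure $Q_i$ with density $L_i$, bit $i$ obeys (1) with bias $a_{t,i}$. Each factor is also nonincreasing in $\Delta_{t,i}$, so Lemma A.2 gives $\mathbb EL_iL_j\le1$ for $i\ne j$.

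Suppose that events $G_i$ satisfy, uniformly in $i$,
$$Q_i(G_i)\to1,\qquad L_i=o(n)\text{ on }G_i.\tag{10}$$
Then $X=\frac1n\sum_iL_i\mathbf 1_{G_i}$ has $\mathbb EX\to1$ and $\mathbb EX^2\le1+o(1)$. Since $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$, whp some $G_i$ occurs.

Passing to a subsequence, we are in one of three cases.

*Case 1: $N\to\infty$.* Choose $\alpha>I$ with $\alpha N\le(1-\varepsilon/2)\ln n$ for large $n$. There are $\Theta$ and a continuous control $u\ge0$, of cost below $\alpha$, such that the solution of $\psi'=\frac12\sin\psi-u$ from $\pi/2$ has $\psi(\Theta)<0$.

To construct it, replace a nearly optimal control by its positive part, which can only lower the solution. Then append a small positive constant control for unit time, and approximate in $L^2$. The solution stays below the uncontrolled one, so we can fix $\phi_{\max}\in(\max\psi,\pi)$.

Take $\tau=t_\Theta\wedge\zeta$. Until $\phi_t=2\arcsin\sqrt{p_{t,i}}$ first leaves $(0,\phi_{\max})$, set
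$$a_{t,i}=b_{t,i}-\frac{u(\theta_t)\,\underline b_t}{\sqrt{p_{t,i}q_{t,i}}}.$$
Afterwards set $a_{t,i}=b_{t,i}$. Both biases are uniformly $o(1)$, because $p_iq_i\ge1/(2K)$ before the exit and $Kb_\circ^2=O(\ln n/\sqrt n)$.

The second derivative of $2\arcsin\sqrt p$ is bounded above away from $p=1$. Hence, before stopping or exit,
$$\phi_{t+1}\le\phi_t+\frac{\Delta_{t,i}}{K\sqrt{p_{t,i}q_{t,i}}}+\frac C{K^2}.\tag{11}$$
Under $Q_i$, the middle term has conditional mean $(\frac12\sin\phi_t-u(\theta_t)+o(1))h_t$. Its martingale part has total variance $O(1/N)$.

The map $z\mapsto z+\frac12h_t\sin z$ is increasing, so $\phi_t$ lies below the corresponding recursion with equality and the same noise and error terms. By Doob and Gronwall, with $Q_i$-probability $1-o(1)$ we have $\phi_t\le\psi(\theta_t\wedge\Theta)+o(1)$ up to stopping or exit. This rules out an exit through $\phi_{\max}$. Since $\psi(\Theta)<0$, it forces $p_{\tau,i}=0$ or $\zeta\le t_\Theta$.

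Each tilted increment of $\ln L_i$ has conditional $Q_i$-mean
$$(1+o(1))\,p_iq_i(a_{t,i}-b_{t,i})^2=(1+o(1))\frac N2\beta(\theta_t)u(\theta_t)^2h_t,$$
and second moment of the same order. By Chebyshev's inequality, $Q_i(\ln L_i\le\alpha N)\to1$.

Thus (10) holds for
$$G_i=\{L_i\le n^{1-\varepsilon/2}\}\cap\{p_{\tau,i}=0\text{ or }\zeta\le t_\Theta\}.$$
Under the original measure, $\zeta>t_\Theta$ whp. So whp some frequency reaches $0$ while $V_t\ge cn$.

*Case 2: $N$ bounded and $K\to\infty$.* Choose $U\to\infty$ with $U=o(\min\{\sqrt K,\ln n\})$, and put $H=\lceil K^2/U\rceil$. Let $\zeta'$ be the first time that $V_t<n/8$.

Before $\zeta'$ we have $Kb_{t,i}=O(1)$, so $n/4-V_t=\sum_i(p_{t,i}-\frac12)^2$ has drift $O(n/K^2)$. Optional stopping and Markov's inequality give $\Pr(\zeta'\le H)=O(1/U)$.

Take $\tau=H\wedge\zeta'$. Until $\phi_t$ leaves $(0,3)$, use
$$a_{t,i}=b_{t,i}-\frac U{K\sqrt{p_{t,i}q_{t,i}}}=o(1),$$
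and stop tilting afterwards. The middle term of (11) now has mean $(O(1)-2U)/K^2$, and its martingale part has total variance $O(1/U)$.

So, with $Q_i$-probability $1-o(1)$, we have $\phi_t\le\pi/2-2Ut/K^2+o(1)$ up to stopping or exit. The right side is negative at $t=H$.

Each tilted increment of $\ln L_i$ has mean $(1+o(1))U^2/K^2$ and second moment of the same order. Hence (10) holds for
$$G_i=\{\ln L_i\le2U\}\cap\{p_{\tau,i}=0\text{ or }\zeta'\le H\},$$
and we conclude as in Case 1.

*Case 3: $K$ bounded.* Consider a set of $\Omega(n)$ bits with a common frequency in $(0,\frac12]$. By Chernoff's bound, whp each of the patterns $(x_i,y_i)=(1,0)$ and $(0,1)$ occurs on at least a $1/(4K)$ fraction of the set. That fraction moves down whichever string wins. After $K/2$ iterations, $\Omega(n)$ frequencies are $0$, and $R_t=\Omega(n)$ throughout. ∎

**Proof of Corollary 4.4.** If $K\le(1-\varepsilon/2)K^\star$, then $T=\infty$ whp. Otherwise $N\to\infty$, and the lower bound of Theorem 4.2 applies. For the upper bound, take the least even $K\ge(1+\varepsilon/2)K^\star$. The two limits follow from the continuity of $I$. ∎

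### B.2 The cGA with margins

**Proof of Theorem 4.3.** Let $J=K(\frac12-\frac1n)$. Each $q_{t,i}$ lies on the grid $z_j=1/n+j/K$, for $0\le j\le2J$.

*Step 1: Reduction to one bit.* Let $\hat q$ be the chain on this grid that moves from $z$ down with probability $z(1-z)(1+\bar b)$ and up with probability $z(1-z)(1-\bar b)$. Moves off the grid are suppressed. Each move has probability at most $\frac12$, so the chain is stochastically monotone.

Hence $f_s(z)=\mathbb E[1-\hat q_s\mid\hat q_0=z]$ is nonincreasing. Since $b_i\le\bar b$, Lemma A.2 gives
$$\mathbb E_t\prod_if_s(q_{t+1,i})\le\prod_if_{s+1}(q_{t,i}).$$
With $\hat q_0=\frac12$, it follows that
$$\mathbb E\prod_ip_{t,i}\le f_t(\tfrac12)^n\le e^{-n\mathbb E\hat q_t}.\tag{12}$$

*Step 2: The stationary distribution.* By detailed balance, the stationary law of $\hat q$ is
$$\mu_j\propto\frac{r^j}{z_j(1-z_j)},\qquad r=\frac{1-\bar b}{1+\bar b}.$$
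Note that $r^j\ge c$ for $j\le\sigma$.

Suppose $K\ge\ln^2n$. The law $\mu$ conditioned on $j\le J$ is stationary for the chain with moves above $\frac12$ suppressed. By monotonicity, $\hat q_t$ dominates this law for every $t$. Thus
$$\mathbb E\hat q_t\ge\frac{\sum_{j\le J}r^j}{2\sum_{j\le J}1/z_j}\ge\frac{c\min\{K,\sigma\}}{n+K\ln n}.$$
Consequently,
$$n\,\mathbb E\hat q_t\ge c\min\Big\{K,\ \sigma,\ \frac n{\ln n},\ \frac{n\sigma}{K\ln n}\Big\}\ge c\ln^2n.$$

Suppose instead $K<\ln^2n$. Then $r^{2J}\ge c$, so $\mu$ is within constant factors of a symmetric law and has mean at least $c$. By the gambler's-ruin formula, $\hat q$ reaches the top state before the bottom one with probability at least $c$. Before reaching either, it is at least $1/K$. After reaching the top, it dominates $\mu$. Hence $\mathbb E\hat q_t\ge c/K$, and again $n\mathbb E\hat q_t\ge c\ln^2n$.

In both cases, (12) gives $\Pr(T\le t)\le2te^{-c\ln^2n}$. ∎

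**Proof of Theorem 4.5.**

*Lower bound.* By Theorem 4.3 we may assume $K>n\sigma/\ln^3n$. Then $N\ge c\sqrt n/\ln n$.

While all frequencies lie in $[\frac14,\frac34]$, Lemma A.1 gives $b_i\le2b_\circ$, so each drift is at most $b_\circ/K$. By Azuma's maximal inequality, all frequencies stay in this interval for $K/(8b_\circ)$ iterations, except with probability $2ne^{-cN}$. By (F1), whp
$$T\ge\frac K{8b_\circ}\ge\frac{c\,n\sigma(\sqrt n+\sigma)}{\ln^3n}.$$

*Upper bound.* Let $K$ be the least multiple of $2n$ above $C_0n\sigma$, for a large constant $C_0$. Then $N\ge\sqrt n$. The supermartingale in (F2) applies to each excursion of a frequency from $\frac12$ towards $\frac14$, since no projection occurs there. A union bound shows that whp no frequency falls below $\frac14$ within any given polynomial horizon. Stop the process if one does.

Define $Y\ge0$ by $Y^2=n\sum_i(q_i-2/n)_+^2$. Then $Y\le n$ and $R\le2+Y$. Projection at $q_i=1/n$ does not change $Y$.

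When $Y\ge2$, we have $V\le R\le2Y$ and $\underline b\ge c/(\sigma+\sqrt Y)$. By (1) and $p_i\ge\frac14$,
$$\mathbb E_tY_{t+1}^2-Y_t^2\le-\frac{\underline b_tY_t^2}K+\frac{4nY_t}{K^2}\le-\frac{\underline b_tY_t^2}{2K},$$
provided $C_0$ is large. By Jensen's inequality, $Y$ decreases in expectation by at least
$$g(Y)=\frac{cY}{K(\sigma+\sqrt Y)}.$$

We apply the variable drift theorem (Johannsen, 2010). It states that a process on $\{0\}\cup[y_0,y_1]$, with expected decrease at least a positive increasing function $g$ of its value, reaches $0$ in expected time at most $y_0/g(y_0)+\int_{y_0}^{y_1}dy/g(y)$.

Use it for $Y\mathbf 1_{\{Y\ge2\}}$, set to $0$ on stopping. From any state, the process stops or reaches $Y<2$ in expected time $O(K(\sqrt n+\sigma\ln n))$.

If $Y<2$ and the process has not stopped, the next sample is optimal with probability at least $e^{-2R}\ge e^{-8}$. Repeating the argument, the expected time until success or stopping is $O(n\sigma(\sqrt n+\sigma\ln n))$. Markov's inequality completes the proof. ∎

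## C Limitations

The results concern OneMax with independent Gaussian noise and polynomially bounded $\sigma$ and $K$. They are asymptotic, and we report no experiments. We have no closed form for $I(\rho)$ when $\rho>0$, and we do not determine the success probability inside the window $K=(1+o(1))K^\star$. With margins, the bounds differ by logarithmic factors and do not cover $\sigma<\ln^2n$. They also concern sampling the optimum, rather than recovering it by rounding the frequencies.
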